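\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathcal R}

\begin{document}
\begin{frontmatter}

\title{Hamiltonian paths and cycles in solid grid graphs can be found in NC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic parallel algorithm that finds a Hamiltonian cycle, or a Hamiltonian path between two given vertices, in any solid grid graph that has one. It takes polylogarithmic time on polynomially many processors. The same holds for connected subgraphs of a mesh with a fixed number of holes. In these graphs we also find a longest path between two given vertices, provided that it misses at most a fixed number of vertices. The algorithm reduces the problem to linear matroid intersection and then calls the recent NC algorithm of Chatterjee, Ghosh, Gurjar, Raj and Thierauf.
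\end{abstract}

\begin{keyword}
solid grid graph \sep Hamiltonian path \sep longest path \sep parallel algorithm \sep matroid intersection.

MSC: 05C45; 05C85; 68W10.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Hamiltonian path problem asks for a simple path through all vertices of a graph, and the longest path problem asks for one through as many as possible. Both are hard in grid graphs, the finite induced subgraphs of the square lattice. Indeed, Itai \textit{et al.} \cite{IPS} proved that the Hamiltonian path and cycle problems are NP-complete there. Further restrictions are surveyed in \cite{DR}.

For rectangular grid graphs, or meshes, there are very fast algorithms. Itai \textit{et al.} \cite{IPS} determined which pairs of vertices are joined by a Hamiltonian path, and Chen \textit{et al.} \cite{CST} constructed such a path in constant parallel time. Keshavarz-Kohjerdi \textit{et al.} \cite{KBA} found longest paths in linear time, and Keshavarz-Kohjerdi and Bagheri \cite{KB} found them in constant parallel time. Other outlines, such as the letters L and C, have been treated one at a time \cite{KB2,KB3}. These methods cut the graph into a few rectangles, so they do not apply to an arbitrary outline. Both \cite{KB} and \cite{KB2} close by asking about \emph{solid} grid graphs, those without holes.

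Umans and Lenhart \cite{UL} solved the Hamiltonian cycle problem for solid grid graphs in polynomial time. Sheffield \cite{She} used height functions to obtain a quadratic-time algorithm, and a polynomial-time algorithm when the number of non-square faces is bounded. Both start with a cover by disjoint cycles and improve it repeatedly, each improvement depending on the previous ones. We know of no polylogarithmic-time parallel algorithm for solid grid graphs, even a randomized one for deciding whether a Hamiltonian cycle exists.

In this paper we show that Hamiltonian cycles, and Hamiltonian paths with prescribed ends, can be found in solid grid graphs in NC, that is, deterministically in polylogarithmic time on a PRAM with polynomially many processors. More generally, $n^{O(h+1)}$ processors suffice for a connected $n$-vertex subgraph of a mesh with a fixed number $h$ of holes of arbitrary shape (Theorem \ref{main}). Longest paths that miss a fixed number of vertices follow (Corollary \ref{longest}).

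The main step is a structure theorem. The exchanges of two opposite sides of a unit square form a partially ordered set. We show that it is enough to examine maximum antichains of a suitable part of this set, and only those obtained from the lowest one by sliding its elements along straight tracks. The sliding elements obstruct one another. We then show that these obstructions can be ignored, because a cheapest solution of the problem without them respects all of them. What remains is to choose a spanning tree with at most one edge from each track, which is a matroid intersection problem.

Several ingredients are borrowed. Height functions and their lattice go back to Thurston \cite{Thu} and Propp \cite{Pro}. Their use for Hamiltonicity, with the heights of the holes enumerated, is due to Sheffield \cite{She}. Merging cycles across disjoint squares is classical; see \cite{IPS,CST} and the square graphs of \cite{BS}. Our tracks are relatives of the alternating strips of \cite{UL}. Deterministic parallel matroid intersection is due to Chatterjee \textit{et al.} \cite{CGGRT}.

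Section 2 contains definitions and basic facts. Section 3 proves the reduction and states it as a sequential algorithm. Section 4 parallelizes it, and Section 5 concludes.

\section{Preliminary results}

We use the following result on parallel computation.

\begin{thm}[\cite{CGGRT}]\label{mi}
Given two matroids represented by rational matrices, and polynomially bounded integer weights, one can find in NC a common base of minimum weight or report that there is no common base.\footnote{Optimal values and unweighted search already give this form. Compute the optimum for each pair of minors in which the two bases are forced to differ in one prescribed exchange. By the optimality criterion for M-convex functions \cite{Mur}, shortest paths in these values give a weight splitting. The optimal common bases are then the common bases of two linear matroids.} Maximum bipartite matchings can also be found in NC.
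\end{thm}

A finite poset whose largest antichain has $k$ elements splits into $k$ chains, which can be read off from a maximum bipartite matching \cite{Sch}. Its maximum antichains form a lattice \cite{Dil}. Thus there is a \emph{lowest} one, such that no element of a maximum antichain is less than one of its elements. A subset of a poset is \emph{convex} if it contains everything between two of its elements.

Throughout, $G$ is a connected subgraph of the square lattice with $n$ vertices. It need not be induced. The lattice points are colored black and white as on a chessboard. A \emph{hole} is a bounded face of $G$ other than a unit square, and $G$ has at most $h$ holes.

For the cycle problem, a \emph{factor} is a spanning subgraph with all degrees two. For the path problem, the given vertices $s\ne t$ have degree one instead. In both cases we seek a connected factor. A \emph{cell} is a unit square whose four sides are in $G$ and which does not have $s$ or $t$ as a corner. The other faces of $G$ are \emph{regions}. The number $r$ of bounded regions is at most $h+8$.

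Fix a factor $F_0$, and identify factors with their indicator functions. Direct each unit segment $\sigma$ from black to white, and let $\sigma^+$ and $\sigma^-$ be the squares on its left and right. For a factor $F$, the difference $F-F_0$ is a circulation. Hence there is a unique integer \emph{potential} $\varphi$ on the faces, zero on the outer face, with
\[
F(\sigma)=F_0(\sigma)+\varphi(\sigma^+)-\varphi(\sigma^-).
\]
Here a square takes the value of the face containing it. We have $|\varphi|\le n$. Conversely, every integer $\varphi$ for which the right side is $0$ or $1$ on all edges gives a factor.

A \emph{family} is a nonempty set consisting of all factors with prescribed potentials on the regions. It is defined by difference constraints, so it has pointwise least and greatest potentials $\varphi^-$ and $\varphi^+$. From now on we fix a family and consider only its factors.

Take the $3\times3$ block of squares centered at a cell. The corners of the cell have degree two, so the increments $2F(\sigma)-1$ from $\sigma^-$ to $\sigma^+$ sum to zero around each of them. They therefore define a \emph{height} $\eta$ on the block, which we normalize as $\eta=\eta_0+2\varphi$, where $\eta_0$ is a height of $F_0$. Squares sharing a side are called adjacent, and their heights differ by exactly one. Write $\eta^\pm=\eta_0+2\varphi^\pm$. Heights need not exist globally, and we use them only inside blocks.

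\begin{defn}
A \emph{flip} is a pair $p=(f,i)$, where $f$ is a cell and $\varphi^-(f)<i\le\varphi^+(f)$. It is \emph{done} in a factor if $\varphi(f)\ge i$. Its \emph{level} in a block is $c=\eta_0(f)+2i-1$. For one of the four directions $d$, let $p+d$ be the flip of level $c+1$ on the square adjacent to $f$ in direction $d$, if there is one. We then draw an \emph{arc} $p\to q=p+d$ and write $p=q-d$. We call $q$ an \emph{upper neighbor} of $p$, and $p$ a \emph{lower neighbor} of $q$. The direction opposite to $d$ is $\bar d$.
\end{defn}

Doing a flip of level $c$ raises its cell from height $c-1$ to $c+1$ while the adjacent squares have height $c$. It replaces two opposite sides of the cell by the other two. We speak of the sides and corners of a flip, meaning those of its cell. Note that $p+\bar d$ and $p-d$ are different flips.

\begin{lem}\label{poset}
\begin{enumerate}
\item[(a)] If $p\to p+d\to q=p+d+e$ with $e\ne d$, then $p+e$ exists and $q=p+e+d$.
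\item[(b)] The directions along a directed path can be permuted arbitrarily without changing its ends. Directed paths with the same ends have the same length. Thus the arcs are the cover relations of a partial order on the set $P^*$ of flips.
\item[(c)] If $q$ is the flip that follows $p$ on the same cell, then $q=p+d+\bar d$ for every $d$. Flips of equal or adjacent cells are comparable. If a cell adjacent to that of $z$ has a flip less than $z$, its greatest such flip is a lower neighbor of $z$.
\item[(d)] The sets of done flips of the factors are exactly the down-closed subsets of $P^*$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Use the block around $p$, and let $p$ have level $c$. The square $g$ in direction $e$ is adjacent to the cells of both $p$ and $q$. Hence $\eta^-(g)\le c$ and $\eta^+(g)\ge c+2$. So $g$ is a cell and has a flip of level $c+1$.

(b) The first statement follows from (a). Reorder a path so that it begins with pairs $d,\bar d$ and ends with a fixed shortest sequence of directions having the same displacement. Each pair leads to the next flip of the first cell. Since $p\mapsto p+d$ is injective, the end of the path determines the number of pairs.

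(c) The inequalities in (a) give the first statement. If adjacent cells $f,g$ have flips of levels $c<c'$, then $\eta^-(g)\le c$ and $\eta^+(f)\ge c'$. So $f$ has flips of levels $c,c+2,\dots,c'-1$, and $g$ has flips of levels $c+1,c+3,\dots,c'$. The rest follows.

(d) If $p+d$ is done, so is $p$, because adjacent heights differ by one. Conversely, a down-closed set defines heights between $\eta^-$ and $\eta^+$. If $\eta(g)\ge\eta(f)+3$ for adjacent $f,g$, then $f$ has a flip of level $\eta(f)+1$ outside the set, and $g$ has a flip of level $\eta(f)+2$ inside it. This is impossible.
\end{proof}

An arc $p\to q$ is \emph{full} if the common side of the two cells is present when $p$ is done and $q$ is not. Otherwise it is \emph{empty}. Two arcs leaving a flip, or two arcs entering it, have the same type exactly when they are parallel. Exchanging the two colors reverses the order and preserves the types.

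Let $T$ be a maximal antichain of $P^*$. Its elements are called \emph{tiles}. Every other flip is either \emph{below} $T$ (less than a tile) or \emph{above} $T$. We write $p\le T$ if $p$ is in or below $T$, and use $p\ge T$ similarly. The \emph{factors of $T$} are those in which the flips below $T$ are done and those above $T$ are not. The tiles have no common sides and can be done independently. Let $G_T$ be the union of the factors of $T$. It consists of any one of them together with all sides of the tiles. We call $T$ \emph{connected} if $G_T$ is.

\begin{lem}\label{merge}
A family contains a connected factor if and only if $P^*$ has a connected maximal antichain.
\end{lem}
\begin{proof}
Let $I$ be the set of done flips of a connected factor. Take the maximal elements of $I$, together with those minimal elements of $P^*\setminus I$ that are greater than none of them. This is a maximal antichain having the given factor as one of its factors.

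Conversely, let $F$ be a factor of a connected $T$. Form a graph on the components of $F$, with an edge for each tile joining the components of its two sides in $F$. This graph is connected. Switch the tiles of a spanning tree one at a time. Each switch acts on two different components, at least one of which is a cycle, and so merges them.
\end{proof}

\section{The sequential algorithm}

In this section we reduce the search for a connected antichain to a spanning tree problem. One kind of cell needs separate treatment, and we deal with it first.

\begin{defn}
A \emph{neck} is a cell with a flip such that two opposite adjacent squares are cells and the other two are not. The sides facing the latter are its \emph{rails}. By Lemma \ref{poset}(c) a neck has only one flip. This flip is \emph{joining} if it inserts the rails and \emph{cutting} if it removes them. The neck is \emph{cut} in $T$ if its rails are not in $G_T$.
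\end{defn}

If $T$ is connected, the edges outside $G_T$ form a forest in the dual graph. Each cut neck gives a path of length two between regions in this forest. So at most $r$ necks are cut.

\begin{defn}
A \emph{guess} consists of a family and a set $O$ of at most $r$ necks. The flips of the necks outside $O$ are \emph{guarded}. The guess is \emph{consistent} if no guarded cutting flip is less than a guarded joining flip. Let $P$ be obtained from $P^*$ by deleting every flip that is less than a guarded joining flip or greater than a guarded cutting flip.

The guess is \emph{correct} if $P^*$ has a connected maximal antichain, and $O$ is the set of cut necks of one, $T^*$, with the fewest cut necks.
\end{defn}

By Lemma \ref{merge}, if $G$ has a connected factor then some guess is correct.

\begin{lem}\label{guess}
For a consistent guess, $P$ is convex and every maximal antichain of $P$ is maximal in $P^*$. A correct guess is consistent and has $T^*\subseteq P$. For such a guess, the cut necks of every connected maximal antichain of $P$ are exactly those in $O$.
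\end{lem}
\begin{proof}
We deleted a down-closed set and an up-closed set, so $P$ is convex. Let $T$ be a maximal antichain of $P$. By consistency, a maximal guarded joining flip belongs to $P$. It is minimal in $P$, so it is $\le T$. Hence every guarded joining flip is $\le T$, and symmetrically every guarded cutting flip is $\ge T$. So all deleted flips are comparable with tiles, and no neck outside $O$ is cut in $T$.

For a correct guess the same two inequalities hold for $T^*$. This gives consistency and $T^*\subseteq P$. The last statement follows from the choice of $T^*$.
\end{proof}

From now on the guess is consistent. The next lemma says when a square can be spared without losing a connection.

\begin{lem}\label{bridge}
Let $T$ be a maximal antichain of $P^*$, and let $z$ be minimal among the flips above $T$. Suppose that $z$ is not joining and has at least two lower neighbors in $T$. Then one of the following holds.
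\begin{enumerate}
\item[(a)] Three sides of $z$ each lie in every factor of $T$ or on a lower neighbor of $z$ in $T$.
\item[(b)] Exactly two lower neighbors of $z$ are in $T$, and their arcs to $z$ are full. After a rotation or reflection they lie to the left and right of $z$, and the square $U$ under $z$ is a cell. The left and right sides of $U$ are in every factor of $T$, its top side is in none, and its bottom side is in $G_T$.
\end{enumerate}
In both cases the corners of $z$ lie in one component of $G_T$.
\end{lem}
\begin{proof}
Let $z$ have level $c$, and let its left and right sides be those present just before it is done. In every factor of $T$ the cell of $z$ has height $c-1$. Each adjacent square has height $c$, unless it carries a tile, which is then a lower neighbor of $z$. So each of the left and right sides is always present or belongs to such a tile. If the top or bottom square carries a tile, (a) holds.

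Otherwise the left and right squares carry tiles, and the top and bottom sides of $z$ are always absent. Since $z$ is not joining, its cell is not a neck. So we may assume that $U$ is a cell. Each bottom corner of $z$ has exactly one edge on the adjacent tile in every factor of $T$. Its downward edge is therefore always present.

Suppose that the bottom side of $U$ is not in $G_T$. Then one and the same flip of $U$ can be switched in every factor of $T$. By Lemma \ref{poset}(d), this flip is comparable with no tile. This contradicts the maximality of $T$.
\end{proof}

A chain of the form $p,\ p+d,\ p+d+d,\dots$ is called \emph{straight}. Straight chains come from the following lemma.

\begin{lem}\label{rays}
Let $Q\subseteq P^*$ be convex, with minimal elements $t_1,\dots,t_k$. Suppose that, for each $i$, at most one upper neighbor of $t_i$ in $Q$ has all its lower neighbors in $Q$ among $t_1,\dots,t_i$. Then $Q$ splits into $k$ straight chains starting at $t_1,\dots,t_k$. Moreover, there is a real function $\omega$ on $Q$ that increases by exactly $1$ along the arcs inside a chain, and by more than $1$ along the other arcs in $Q$.
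\end{lem}
\begin{proof}
Let $\omega(q)$ be the maximum, over $t_i\le q$, of $i/(k+1)$ plus the length of a path from $t_i$ to $q$. Let $R_i$ be the set of those $q$ for which the maximum is attained at $i$. These sets partition $Q$. Along an arc, $\omega$ increases by at least $1$, with equality exactly when both ends lie in the same $R_i$. All paths from $t_i$ to $q\in R_i$ have the same length, so they all stay in $R_i$.

An upper neighbor $y\in R_i$ of $t_i$ has $\omega(y)=1+i/(k+1)$. Its lower neighbors in $Q$ are therefore among $t_1,\dots,t_i$. Hence there is at most one such $y$, say $t_i+d$. A path from $t_i$ to $q\in R_i$ can be reordered to start with any of its directions. So all its directions equal $d$.
\end{proof}

\begin{defn}
Let $T_0$ be the lowest maximum antichain of $P$, and let $k=|T_0|$. A \emph{slide} replaces an element $x$ of a maximum antichain of $P$ by an upper neighbor $y$ that is not joining, so that the result is an antichain of $P$. We say that $x$ is \emph{left} and $y$ is \emph{entered}.

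Fix a sequence $T_0,T_1,\dots,T_m$ of slides that cannot be extended. The $k$ chains traced by the tiles are the \emph{tracks}. The flips in $T_0$ are \emph{initial}, and those in $T_m$ are \emph{final}. An arc between different tracks is a \emph{cross arc}. Let $\R$ be the set of antichains with one flip on each track, ordered by comparing positions on each track.
\end{defn}

\begin{lem}\label{tracks}
\begin{enumerate}
\item[(a)] $\R$ is closed under trackwise maximum and minimum. If $T\le T'$ in $\R$, then $T'$ is reached from $T$ by slides along the tracks.
\item[(b)] Every slide from a member of $\R$ is a step along a track.
\item[(c)] The union of the tracks is the convex set $Q_1=\{q:T_0\le q\le T_m\}$, and every track is straight.
\item[(d)] For a cross arc $x\to z$, the flip $x$ is left before $z$ is entered. In particular $x$ is not final and $z$ is not initial. The two tracks have the same direction, unless $x$ is initial and $z$ is final.
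\end{enumerate}
\end{lem}
\begin{proof}
(a) Suppose that $u<v$ in the maximum of two antichains. The antichain containing $v$ also contains a flip $\le u$, which is impossible. The minimum is symmetric. The sequence $\max(T,\min(T',T_l))$, for $l=0,\dots,m$, leads from $T$ to $T'$.

(b) Let $x\to y$ be a slide from $T\in\R$. Let $T_l$ be the last antichain of the sequence containing $x$, and put $T'=\max(T,T_l)$. Moving the other tiles up does not prevent a slide, so $x\to y$ is a slide from $T'$. If $l=m$, this extends the sequence. Otherwise the step $x\to y'$ out of $T_l$ is also a slide from $T'$. If $y\neq y'$, replacing $x$ by both gives an antichain of size $k+1$.

(c) Consider a slide $x\to y$ from $T$. A flip $q<y$ above $T$ would be greater than $x$, but $y$ covers $x$. So the slide adds only $y$ to the set of flips $\le T$. Hence $Q_1$ is the union of the tracks.

Number the initial flips $t_1,\dots,t_k$ in the order in which they are left, with those never left at the end. Suppose that $y\in Q_1$ is an upper neighbor of $t_i$ whose lower neighbors in $Q_1$ are among $t_1,\dots,t_i$. It is entered from some $t_j$ with $j\le i$. If $j\ne i$, then $t_i$ was left earlier, a contradiction. So $y$ is the second flip of the track of $t_i$, and Lemma \ref{rays} applies. Each $T_l$ meets each of its $k$ straight chains once. Hence slides stay in these chains, which are therefore the tracks.

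(d) The first statement holds because each $T_l$ is an antichain. Let the tracks of $x$ and $z$ have directions $d$ and $e$. Take a counterexample to the last statement with $\omega(z)-\omega(x)$ least, so that $d\ne e$.

Suppose that $z$ is not final. The arc $x\to z$ does not have direction $e$, since $z-e$ is on the track of $z$. Lemma \ref{poset}(a) gives a path $x\to y\to z+e$ in $Q_1$, where $y=x+e$. Both of its arcs are cross arcs, because $d\ne e$ and $y\neq z$. Their increments of $\omega$ exceed $1$ and sum to $\omega(z)-\omega(x)+1$. So each is smaller than $\omega(z)-\omega(x)$. As $y$ is neither initial nor final, its track has both direction $d$ and direction $e$, a contradiction.

If $x$ is not initial, argue in the same way with $x-d\to z-d\to z$.
\end{proof}

We can now show that sliding along the tracks is all that is ever needed.

\begin{lem}\label{normal}
If the guess is correct, then $\R$ has a connected member.
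\end{lem}
\begin{proof}
Let $T$ be a connected maximal antichain of $P$. Let $X$ be the set of its tiles above $T_0$, and put
\[
Q=\{q:\ T_0\le q\le x\text{ for some }x\in X\}.
\]
We claim that one of the following holds.
\begin{enumerate}
\item[(i)] For some nonempty $X'\subseteq X$, the maximal elements of $\{p\in P:p\le T\}\setminus X'$ form a connected maximal antichain $T'$ of $P$.
\item[(ii)] The set $Q$, with the order reversed, satisfies the hypothesis of Lemma \ref{rays}.
\end{enumerate}

Start with $X'=X$. Call $y\in Q$ \emph{free} if all its upper neighbors in $Q$ lie in $X'$. While some $x\in X'$ has at most one free lower neighbor, give $x$ the number $|X'|$ and remove it from $X'$. If $X'$ becomes empty, this numbering proves (ii).

Otherwise every $x\in X'$ has two free lower neighbors. These belong to $T'$, since any of their upper neighbors that is $\le T$ lies in $Q$. Also $T\setminus X'\subseteq T'$. It follows that $T'$ is a maximal antichain and that each $x\in X'$ is minimal above it. Such an $x$ is not joining. Indeed, a guarded joining flip has no lower neighbor in $P$, and the flip of a neck in $O$ is not in $T$ by Lemma \ref{guess}.

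The graph $G_{T'}$ contains the factor of $T$ in which no tile is done, and all sides of the tiles in $T\setminus X'$. By Lemma \ref{bridge} it also connects the corners of each $x\in X'$. So it is connected, and (i) holds. This proves the claim. The proof used only that $T_0$ is a maximal antichain, so the mirror claim, with the order reversed, holds too.

Start from $T^*$, and raise it by the mirror form of (i) as long as possible. Let $X^-$ be the set of tiles of the result that are below $T_0$. By (ii), the set $Q^-=\{q: x\le q\le T_0\text{ for some }x\in X^-\}$ is a union of $|X^-|$ chains. So $|T_0\cap Q^-|\le|X^-|$, and the antichain $(T_0\setminus Q^-)\cup X^-$ is maximum. Since $T_0$ is lowest, $X^-$ is empty. Thus every element of $T_0$ is in or below the current antichain.

Now lower the antichain by (i) as long as possible. This preserves the last property. For the resulting $T$, the set $Q$ is a union of $|X|$ chains, and $T_0\setminus Q=T_0\cap T$. Therefore
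\[
k=|T_0\cap T|+|T_0\cap Q|\le|T_0\cap T|+|X|=|T|\le k.
\]
So every chain runs from a tile in $X$ down to an element of $T_0$.

Move the tiles of $X$ down their chains, visiting the flips in increasing order of the function $\omega$ for the reversed order. Suppose that we move to $y$, and let $x\in Q$ be an upper neighbor of $y$ on another chain. Then $x\notin T_0$, so its chain continues downward, to a flip of value $\omega(x)+1<\omega(y)$. Hence $x$ has already been vacated. By convexity of $Q$, we have an antichain at every stage, and we end at $T_0$.

In reverse, these moves enter only flips that are above $T_0$ and $\le T$. None of them is joining: guarded joining flips are $\le T_0$, and the other joining flips are above $T$. So the moves are slides, and $T\in\R$ by Lemma \ref{tracks}(b).
\end{proof}

Next we describe the components of all the graphs $G_T$, $T\in\R$, at once.

\begin{defn}
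A flip on a track of direction $d$ is \emph{early} if its two sides perpendicular to $d$ are present just before it is done. It is \emph{late} if they are present just after. A track with one flip is given a direction that makes this flip late. For $T\in\R$, the \emph{neutral factor} $N(T)$ is the factor of $T$ in which the late tiles are done and the early ones are not.
\end{defn}

Thus $N(T)$ contains the two sides of each tile that are perpendicular to its track. Early and late flips alternate along a track. A slide from a late flip follows a full arc and does not change the neutral factor.

A slide $p\to q$ from an early flip follows an empty arc and does both flips. Let $ab$ be their common side, and let $a'b'$ and $a''b''$ be the opposite sides of $p$ and $q$. The slide replaces
\[
\text{the edge }a'b'\text{ and the path }a''abb''\quad\text{by}\quad\text{the path }a'abb'\text{ and the edge }a''b''.
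\]
It merely transfers $a$ and $b$ to the component of $a'$.

Give the components of $N(T_0)$ distinct \emph{labels}, and give each vertex the label of its component. In a slide of the second kind, \emph{relabel} $a$ and $b$ with the label of $a'$. The labels then always name the components of the current neutral factor. The \emph{link} $\lambda(p)$ of a tile $p$ is the unordered pair of labels of its two sides in the neutral factor. The two labels may be equal.

\begin{lem}\label{labels}
\begin{enumerate}
\item[(a)] The labeling at $T\in\R$ does not depend on the slides used to reach $T$, and $\lambda(p)$ does not depend on the antichain containing $p$.
\item[(b)] An early flip and its successor on the track have the same link. The slide between them changes labels from one member of this link to the other.
\item[(c)] $T\in\R$ is connected if and only if the links of its tiles form a connected graph on the labels.
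\item[(d)] If $x\to z$ is an empty cross arc between tracks of the same direction, and $x$ is late, then $\lambda(x)=\lambda(z)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Every square containing $a$ or $b$ is equal or adjacent to the cell of $p$ or $q$. By Lemma \ref{poset}(c), the slide $p\to q$ therefore relabels no corner of a flip incomparable with both $p$ and $q$.

Two slides available from the same antichain can be made in either order, by Lemma \ref{tracks}(a). The flips of one are then incomparable with those of the other, so the two relabelings commute. Given two sequences of slides with the same ends, the first slide of one can be moved to the front of the other by such exchanges. Induction gives the first statement. If $p\in T\cap T'$, both antichains are reached from $\min(T,T')$ by slides on other tracks, and these do not relabel the corners of $p$.

Parts (b) and (c) are immediate from the definitions.

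(d) Let $d$ be the common direction. Since $x$ is late and $x\to z$ is empty, this arc is perpendicular to $d$, and $z$ is early. Each of the two links consists of the labels of the two ends of the common side of $x$ and $z$. It suffices to show that these ends are not relabeled between a time when $x$ is a tile and the time when $z$ becomes one.

In that period $x$ is done and $z$ is not, so the heights of their cells are constant. To relabel an end, a slide would have to flip the other two squares at that end, and would be perpendicular to $d$. By the levels, one of its flips would be $z-d$ at one end, and $x+d$ at the other. Both of these lie on tracks of direction $d$, so there is no such slide.
\end{proof}

We now drop the requirement that the chosen flips form an antichain.

\begin{defn}
A \emph{selection} consists of one flip from each track. It is \emph{spanning} if its links form a connected graph on the labels. The \emph{rank} $\rho(p)$ is the number of full arcs that precede $p$ on its track, and the \emph{cost} of a selection $S$ is $\sum_{p\in S}\rho(p)^2$. A selection is \emph{reduced} if each of its flips is initial or early.
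\end{defn}

Replacing a late noninitial flip by its predecessor changes neither its link nor its rank. So every selection can be made reduced.

\begin{lem}\label{sort}
A reduced spanning selection of minimum cost is an antichain.
\end{lem}
\begin{proof}
Let $S$ be such a selection. A \emph{conflict} is a cross arc $x\to z$ such that $x$ is at or after the selected flip of its track, and $z$ is at or before the selected flip of its track.

\medskip\noindent\textit{Step 1. There is no conflict $x\to z=x+e$ between tracks of the same direction $d$ with $e$ perpendicular to $d$.}

Suppose there is one, and let $p$ and $q$ be the selected flips on the tracks of $x$ and $z$. By Lemmas \ref{poset}(a) and \ref{tracks}(d), the cross arc can be shifted by $d$ if its head is not final, and by $-d$ if its tail is not initial. Hence $q-e$ lies on the first track, at or after $p$. Also, $y+e$ lies on the second track for every $y$ on the first track up to $q-e$.

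The flip $q$ is not initial, so it is early. Thus $q-e\to q$ is empty and $q-e$ is late. By alternation and Lemma \ref{labels}(d), every late $y$ up to $q-e$ satisfies
\[
\lambda(y+e)=\lambda(y),\qquad \rho(y+e)=\rho(y)+\delta,
\]
with a constant $\delta$. The first late $y$ has rank $0$, while $y+e$ is early and not initial. So $\delta\ge1$.

Let $y$ be $p$ if $p$ is late, and $p+d$ otherwise. Put $\alpha=\rho(p)=\rho(y)$ and $\beta=\rho(q-e)\ge\alpha$. If $\alpha<\beta$, select $q-e$ and $y+e$ in place of $p$ and $q$. The links are the same, and the cost falls because
\[
\beta^2+(\alpha+\delta)^2<\alpha^2+(\beta+\delta)^2.
\]
If $\alpha=\beta$, then $y=q-e$ and $\lambda(p)=\lambda(q)$. Replacing $q$ by the initial flip of its track keeps the selection spanning and lowers the cost. Both cases are impossible.

\medskip\noindent\textit{Step 2. In every conflict $x\to z$, the flip $x$ is initial and $z$ is final.}

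Otherwise the tracks have the same direction $d$, and $z=x+\bar d$ by Step 1. Let $e$ be perpendicular to $d$. We use Lemmas \ref{poset}(c) and \ref{tracks}(d).

If $x$ is not initial, then $z$ follows $x-d$ on the same cell. So $x-d+e$ lies between them and is neither initial nor final. If $z$ is not final, then $z+d$ follows $x$ on the same cell, and $x+e$ is neither initial nor final. In either case the flip just found lies on a third track of direction $d$. By Lemma \ref{poset}(a), this track has consecutive flips $y$ and $y+d$ with arcs $y\to z$ and $x\to y+d$, both perpendicular to $d$. Wherever its selected flip is, one of these arcs is a conflict, contrary to Step 1.

\medskip\noindent\textit{Step 3. $S$ is an antichain.}

Let $T$ be the greatest member of $\R$ that is at or before $S$ on every track, and suppose $T\ne S$. On each track where they differ, consider the successor of the tile of $T$. Let $z$ be the one of these successors that is entered first in $T_0,\dots,T_m$, and let $w\in T$ be its predecessor.

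Let $x\ne w$ be a lower neighbor of $z$ that is not below $T$. There is one, since otherwise $w\to z$ would be a slide from $T$. The flip $x$ lies on another track, at or after the tile of $T$, and is left before $z$ is entered. By the choice of $z$, the sets $T$ and $S$ agree on that track. So $x\to z$ is a conflict, and Step 2 gives $x\in T\cap S$ and $z\in S$. As this holds for all such $x$, the flip $z$ satisfies the hypotheses of Lemma \ref{bridge}.

Let $\sim$ be the equivalence on labels generated by the links of the lower neighbors of $z$ in $T$. We claim that, at $T$, the corners of $z$ have equivalent labels. This is clear in case (a) of Lemma \ref{bridge}. In case (b) it suffices to show that the bottom side of $U$ is in $N(T)$.

Suppose it is not. Then $U$ can be switched in $N(T)$. So $z$ has a lower neighbor $u$ on $U$, which is below $T$ and is maximal among the flips done in $N(T)$. The upper neighbors of $u$ to its left and right, if they exist, are also upper neighbors of the two tiles beside $z$. Like $z$, they are above $T$. So the only upper neighbor of $u$ that is $\le T$ is the one, $u'$, on the square under $U$. It is not done in $N(T)$, so it is an early tile. Its top side is not in $N(T)$. Hence its track has a horizontal direction $d$, and has more than one flip.

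If $u$ were on a track, its successor would be $u'$, which is impossible as the arc $u\to u'$ is vertical. So $u$ is below $T_0$. A path from $u$ up to $T_0$ must begin with $u'$, so $u'$ is initial and $u'+d$ is on its track. By Lemma \ref{poset}(a) there is a vertical arc $u+d\to u'+d$. The flip $u+d$ is above $T$, so it lies in $Q_1$ and is not initial. By Lemma \ref{tracks}(d) its track has direction $d$, and therefore contains $u$. This contradiction proves the claim.

Now slide on from $T$ until $z$ is entered. Suppose that an earlier slide relabels a corner of $z$. It flips two adjacent squares at that corner, so one of its flips, $v$, lies on a cell adjacent to that of $z$. Since $w$ is still a tile, $v$ is not greater than $z$. By Lemma \ref{poset}(c), $v$ is at most a lower neighbor of $z$, which is $\le T$. But $v$ is not below $T$. So $v$ is a lower neighbor of $z$ in $T$, and by Lemma \ref{labels}(b) the new label is equivalent to the old one. The last slide relabels nothing, because $z\in S$ is early.

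Thus the two labels in $\lambda(z)$ are equivalent. All lower neighbors of $z$ in $T$ other than $w$ are selected. Replacing $z$ by $w$ therefore keeps $S$ spanning, and it lowers the cost. This is a contradiction.
\end{proof}

These lemmas give Algorithm \ref{alg}.

\begin{algorithm}[htb]
\caption{The Hamiltonian path and cycle algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1.} Find a factor $F_0$. If there is none, answer no.
\STATE \textbf{Step 2.} For every consistent guess, construct $P$ and perform Steps 3--5.
\STATE \textbf{Step 3.} Compute $T_0$, the tracks and the links.
\STATE \textbf{Step 4.} Find a reduced spanning selection $S$ of minimum cost. If there is none, discard the guess.
\STATE \textbf{Step 5.} Merge the components of $N(S)$ as in Lemma \ref{merge}.
\STATE \textbf{Step 6.} Return one of the resulting factors. If there is none, answer no.
\end{algorithmic}
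\end{algorithm}

\begin{thm}\label{correct}
Algorithm \ref{alg} returns a connected factor of $G$ if there is one, and answers no otherwise. It examines $n^{O(h+1)}$ guesses.
\end{thm}
\begin{proof}
A selection found in Step 4 belongs to $\R$ by Lemma \ref{sort}, and is connected by Lemma \ref{labels}(c). So Step 5 gives a connected factor. If $G$ has a connected factor, some guess is correct. For that guess a spanning selection exists, by Lemmas \ref{normal} and \ref{labels}(c). There are at most $(2n+1)^r$ families, and at most $(n+1)^r$ sets $O$ for each.
\end{proof}

For the cycle problem in a solid grid graph we have $r=0$, so there is only one guess.

\section{The parallel algorithm}

We now show that each step of Algorithm \ref{alg} can be carried out in NC. Besides Theorem \ref{mi}, we use the standard NC algorithms for shortest paths with small weights, transitive closure, topological sorting and spanning forests \cite{Cook}.

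\begin{thm}\label{main}
Fix $h\ge0$. Let $G$ be a connected $n$-vertex subgraph of the square lattice with at most $h$ holes. A Hamiltonian cycle of $G$, or a Hamiltonian path between two given vertices, can be found or shown not to exist deterministically in polylogarithmic time with $n^{O(h+1)}$ processors. In particular, both problems are in NC for solid grid graphs.
\end{thm}
\begin{proof}
\textit{Factors and guesses.} Finding $F_0$ is a degree-constrained subgraph problem in a bipartite graph, which reduces to bipartite matching. All guesses are treated simultaneously. For each, shortest paths in the system of difference constraints test feasibility and give $\varphi^-$ and $\varphi^+$. There are $O(n^2)$ flips. Their arcs are found locally. Transitive closure gives the order, tests consistency and gives $P$.

\textit{The lowest antichain.} A maximum matching gives $k$ and a partition of $P$ into $k$ chains. A flip lies in a maximum antichain exactly when the flips incomparable with it contain an antichain of size $k-1$. Test this for all flips in parallel. The minimal flips that pass the test form $T_0$.

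\textit{The tracks.} Every maximum antichain meets each of the $k$ chains once. So a slide replaces a flip $x$ by the next element $x^+$ of its chain. For each $y\in P$ above $T_0$, draw a pointer from $y$ to every $x^+\ne y$ with $T_0\le x<y$. Call $y$ \emph{bad} if it is joining, or if some $x$ with $T_0\le x<y$ is last in its chain. Call $y$ \emph{good} if neither a bad flip nor a cycle can be reached from it by zero or more pointers.

When a slide enters $y$, every $x$ with $T_0\le x<y$ has been left, at that slide or before. So only good flips can be entered.

Conversely, list the good flips so that each comes after those to which it points, and enter them in this order. When the turn of $y$ comes, its predecessor $x$ in the chain is a tile, and every other flip $x'$ with $T_0\le x'<y$ has been left. So replacing $x$ by $y$ gives an antichain. No flip lies strictly between $x$ and $y$, since the tile of its chain would be greater than $x$. So the move is a slide. The list is therefore a sequence of slides that cannot be extended. All the antichains $T_l$ and factors $N(T_l)$ can be read off from it in parallel.

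\textit{The links.} Take a copy of $N(T_l)$ for each $l$. Join the copies of a vertex at times $l$ and $l+1$, unless that slide relabels it. The components of this graph are exactly the labels. This gives all links.

\textit{The selection.} Let there be $L$ labels. Discard the guess if $k<L-1$, or if all the links together do not connect the labels. Otherwise take as ground set the flips on the tracks, together with one dummy element for each track.

The first matroid is the direct sum of the graphic matroid of the links and the uniform matroid of rank $k-L+1$ on the dummies. The bases of the second matroid take exactly one element, flip or dummy, from each track. Both matroids have small rational representations, by incidence and Vandermonde matrices. Give a flip $p$ weight $\rho(p)^2$, and give the dummies weight $0$.

A common base becomes a spanning selection of equal cost when its dummies are replaced by initial flips. Conversely, a spanning selection gives a common base of no greater weight, by keeping a spanning tree and replacing the other flips by dummies. So Theorem \ref{mi} finds a spanning selection of minimum cost if there is one. It is made reduced in one parallel step.

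\textit{Merging.} Compute the components of $N(S)$ and a spanning tree of tiles. The tiles have no common sides, so those of the tree can all be switched at once. Theorem \ref{correct} completes the proof.
\end{proof}

\begin{cor}\label{longest}
Fix $h$ and $c$. Let $G$ be as in Theorem \ref{main}, and let $s\ne t$ be vertices of $G$. One can decide in NC whether some path from $s$ to $t$ misses at most $c$ vertices, and if so find a longest path from $s$ to $t$.
\end{cor}
\begin{proof}
Consider in parallel all sets $W$ of at most $c$ vertices, avoiding $s$ and $t$, for which $G-W$ is connected. A hole of $G-W$ is a hole of $G$ or contains a vertex of $W$. So $G-W$ has at most $h+c$ holes. Apply Theorem \ref{main} to each $G-W$, and return the path for a smallest successful $W$.
\end{proof}

In a mesh with both sides at least three, a longest path between two given vertices misses at most two vertices \cite{KBA}. These meshes thus fall under the case $h=0$, $c=2$, although for them the algorithm of \cite{KB} is much faster.

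\section{Conclusion and future work}

We reduced the Hamiltonian path and cycle problems in subgraphs of a mesh with a fixed number of holes to linear matroid intersection, and so placed them in NC. The polynomial bounding the number of processors is large, and we do not improve the sequential bound of \cite{She}. Our method also says nothing about longest paths that miss an unbounded number of vertices. It would be interesting to know whether the dependence on the number of holes can be moved out of the exponent, and whether the straightness of the tracks leads to a parallel algorithm with nearly linear work.

\begin{thebibliography}{00}

\bibitem{BS} S. Boyd and A. Seb\H{o}, The salesman's improved tours for fundamental classes, Math. Program., 186:289--307, 2021.

\bibitem{CGGRT} A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj and T. Thierauf, Bipartite matching is in NC, Electronic Colloquium on Computational Complexity, Report TR26-100, revision 2, July 2026.

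\bibitem{CST} S. D. Chen, H. Shen and R. Topor, An efficient algorithm for constructing Hamiltonian paths in meshes, Parallel Computing, 28(9):1293--1305, 2002.

\bibitem{Cook} S. A. Cook, A taxonomy of problems with fast parallel algorithms, Information and Control, 64:2--22, 1985.

\bibitem{DR} E. D. Demaine and M. Rudoy, Hamiltonicity is hard in thin or polygonal grid graphs, but easy in thin polygonal grid graphs, arXiv:1706.10046, 2017.

\bibitem{Dil} R. P. Dilworth, Some combinatorial problems on partially ordered sets, Proc. Sympos. Appl. Math., 10:85--90, 1960.

\bibitem{IPS} A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter, Hamilton paths in grid graphs, SIAM J. Comput., 11(4):676--686, 1982.

\bibitem{KB2} F. Keshavarz-Kohjerdi and A. Bagheri, Hamiltonian paths in two classes of grid graphs, arXiv:1107.1780, 2011.

\bibitem{KB} F. Keshavarz-Kohjerdi and A. Bagheri, An efficient parallel algorithm for the longest path problem in meshes, arXiv:1201.4459, 2012.

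\bibitem{KB3} F. Keshavarz-Kohjerdi and A. Bagheri, Hamiltonian paths in C-shaped grid graphs, arXiv:1602.07407, 2016.

\bibitem{KBA} F. Keshavarz-Kohjerdi, A. Bagheri and A. Asgharian-Sardroud, A linear-time algorithm for the longest path problem in rectangular grid graphs, Discrete Applied Math., 160(3):210--217, 2012.

\bibitem{Mur} K. Murota, Discrete Convex Analysis, SIAM, Philadelphia, 2003.

\bibitem{Pro} J. Propp, Lattice structure for orientations of graphs, arXiv:math/0209005, 2002.

\bibitem{Sch} A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, Berlin, 2003.

\bibitem{She} S. Sheffield, Computing and sampling restricted vertex degree subgraphs and Hamiltonian cycles, arXiv:math/0008231, 2000.

\bibitem{Thu} W. P. Thurston, Conway's tiling groups, Amer. Math. Monthly, 97(8):757--773, 1990.

\bibitem{UL} C. Umans and W. Lenhart, Hamiltonian cycles in solid grid graphs, Proc. 38th Annual Symposium on Foundations of Computer Science, 496--505, 1997.

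\end{thebibliography}
\end{document}
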